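# A Short Regret Analysis of Distributed Projection-Free Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Wang et al. (2023) that their distributed projection-free method D-OSPA has regret $\mathcal O(T^{2/3})$ for smooth convex losses and $\mathcal O(T^{3/4})$ for general convex losses, in expectation and, up to logarithms, with high probability. Their analysis uses Fenchel duality and passes through two intermediate algorithms. We give a direct proof that compares every learner with a reference point that has already seen the current gradients. The regret of this point telescopes on every run, and the remainder is a sum of bounded terms with small conditional means. All four guarantees follow from this one decomposition. They hold for the same algorithm and parameters, with smaller constants in expectation and no $\log T$ factor in the high-probability bounds.

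## Introduction

In distributed online convex optimization (D-OCO), $n$ learners occupy the vertices of an undirected graph and exchange messages along its edges. In round $t$, learner $i$ picks a point $\mathbf x_{t,i}$ of a convex set $\mathcal K\subset\mathbb R^d$ and then sees only its own convex loss $f_{t,i}$. It is nevertheless charged for the losses of the whole network:
$$
\mathrm{Regret}_i=\sum_{t=1}^T\sum_{j=1}^n f_{t,j}(\mathbf x_{t,i})-\min_{\mathbf x\in\mathcal K}\sum_{t=1}^T\sum_{j=1}^n f_{t,j}(\mathbf x).
$$

Projection-free methods access $\mathcal K$ through linear optimization. The method D-OSPA of Wang et al. (2023) is a sampled and blocked version of Follow-the-Perturbed-Leader (FPL). It averages one linear optimization per round and attains $\mathcal O(T^{2/3})$ regret for smooth losses. Its analysis builds on Hazan and Minasyan (2020), who pointed out a difficulty: a sampling error changes all later gradients, so the sampled trajectory may drift away from that of exact FPL. They turned to a primal-dual analysis to get around this.

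We show that duality is unnecessary. The be-the-leader inequality of Kalai and Vempala (2005) holds for every sequence of vectors, so it can be applied to the gradients that the network actually produced. Our contributions are as follows.

- We prove the main results of Wang et al. (2023), their Theorems 4 and 5, without a regularizer, a dual problem or a differentiable potential. Only the losses are ever differentiated.
- We need no regret bound for a centralized online learner. Stability over time and disagreement across the network are controlled together by one distance estimate.
- We obtain both high-probability bounds from one use of the scalar Azuma–Hoeffding inequality, without vector concentration or a union bound over rounds.

## Related Work

The individual tools we use are classical, and this section gives their sources. What we add is the decomposition that makes them sufficient.

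### Analyses of FPL in the Centralized Setting

Kalai and Vempala (2005) analyzed FPL for linear losses using the be-the-leader inequality and the overlap of two shifted cubes. Hazan (2016) extended this argument to convex losses when the expected leader is computed exactly. Our Lemmas 1 and 2 are these two steps, with balls in place of cubes. Overlapping balls also appear in randomized smoothing, where a finer volume calculation gives a better dependence on $d$ (Duchi, Bartlett, and Wainwright 2012). Applying the bound for expected FPL to a realized sequence is familiar from the treatment of adaptive adversaries (Hutter and Poland 2005).

Later analyses work with the smoothed support function of $\mathcal K$. Abernethy et al. (2014) use it as a potential and bound its Bregman divergence. For sampled FPL with smooth losses, Hazan and Minasyan (2020) and Suggala and Netrapalli (2020) use its Fenchel conjugate as a regularizer. Our Lemma 4, which exploits smoothness by subtracting the gradient at the mean, is an idea of Hazan and Minasyan (2020).

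### Projection-Free Methods in D-OCO

Zhang et al. (2017) obtained $\mathcal O(T^{3/4})$ regret by combining online Frank–Wolfe with distributed dual averaging. The consensus estimate for dual averaging (Duchi, Agarwal, and Wainwright 2012; Hosseini, Chapman, and Mesbahi 2013) is reproved in our Lemma 3.

Wang et al. (2023) reduce the network to a virtual centralized learner, bound its regret from both sides of a dual objective, and then add sampling and blocking. Their high-probability bounds involve a sampling radius $2D\sqrt{(2/m)\ln(2T/\delta)}$, which is the origin of their logarithmic factors in $T$. Wan et al. (2026) improve the dependence on the network by modifying the algorithm; we do not treat their variant. Our comparisons refer to the main texts of these papers, as we have not examined their supplementary proofs.

## Main Results

We fix the setting, restate D-OSPA block by block, and give its guarantees.

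### Preliminaries

All norms are Euclidean, and $\mathbb B$ is the unit ball of $\mathbb R^d$. The assumptions are those of Wang et al. (2023).

**Assumption 1.** *The set $\mathcal K$ is convex and compact, and $\|\mathbf x\|\le D$ on $\mathcal K$.*

**Assumption 2.** *The losses $f_{t,j}$ are fixed in advance, convex and $G$-Lipschitz on $\mathcal K$. As in the original analysis, $G$ also bounds the norms of their gradients.*

**Assumption 3.** *The communication matrix $P\in\mathbb R^{n\times n}$ is non-negative, symmetric, doubly stochastic and supported on the graph.*

Let $\sigma=\sigma_2(P)<1$ be the second largest absolute value of an eigenvalue of $P$, with $\sigma=0$ if $n=1$ (see Remark 3). Thus $\|P\mathbf w\|\le\sigma\|\mathbf w\|$ whenever $\mathbf w\perp\mathbf 1$. Put
$$
A=\frac{\sqrt n}{1-\sigma},\qquad L=\frac12+3A .
$$

**Definition 1.** *A function $f$ is $\beta$-smooth if $f(\mathbf y)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle+\frac\beta2\|\mathbf y-\mathbf x\|^2$ for all $\mathbf x,\mathbf y\in\mathcal K$.*

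Adding this inequality to the one with $\mathbf x$ and $\mathbf y$ exchanged gives
$$
\langle\nabla f(\mathbf x)-\nabla f(\mathbf y),\mathbf x-\mathbf y\rangle\le\beta\|\mathbf x-\mathbf y\|^2. \tag{1}
$$

**Definition 2.** *Let $\mathcal M(\mathbf u)=\max_{\mathbf x\in\mathcal K}\langle\mathbf u,\mathbf x\rangle$. The oracle $\mathcal O_{\mathcal K}(\mathbf u)$ returns a maximizer, with ties broken by a fixed measurable rule.*

### Method

Split the rounds into $B=T/k$ blocks of length $k$. Like Wang et al. (2023), we take $B$, $k$ and the sample size $m$ to be integers. Let $F_{b,j}$ be the sum of the losses $f_{t,j}$ in block $b$. It is convex and $kG$-Lipschitz, and it is $k\beta$-smooth if the losses are $\beta$-smooth. From now on, decisions are indexed by blocks.

**Algorithm 1: D-OSPA (Wang et al. 2023).** Learner $j$ starts with $\mathbf z_{0,j}=\mathbf 0$ and an arbitrary $\mathbf x_{1,j}\in\mathcal K$. For $b=1,\dots,B$:

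1. Play $\mathbf x_{b,j}$ throughout block $b$ and collect $\mathbf g_{b,j}=\nabla F_{b,j}(\mathbf x_{b,j})$.
2. Set $\mathbf z_{b,j}=\sum_l P_{jl}\mathbf z_{b-1,l}+\mathbf g_{b,j}$.
3. Draw fresh independent points $\mathbf v^1,\dots,\mathbf v^m$ uniformly from $\mathbb B$, and set $\mathbf x_{b+1,j}=\frac1m\sum_{u=1}^m\mathcal O_{\mathcal K}(-\mathbf z_{b,j}+\mathbf v^u/\eta)$.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\eta>0$. Take $\varepsilon=GD/\sqrt m$ in general, or $\varepsilon=\beta D^2/m$ if the losses are $\beta$-smooth, and define*
$$
R=\frac{2Dn}{\eta}+\eta dDG^2kTnL+2\varepsilon Tn .
$$
*Then every learner $i$ satisfies $\mathbb E[\mathrm{Regret}_i]\le R$. Moreover, for each $i$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\mathrm{Regret}_i\le R+4nGD\sqrt{2kT\ln(1/\delta)} .
$$

Wang et al. (2023) choose $\eta=\frac1{kG}\sqrt{\frac{2}{dLB}}$. The first two terms of $R$ then both equal $nGD\sqrt{2dLkT}$, and substitution gives their main results.

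**Corollary 1.** *With this $\eta$ and $m=k=T^{1/2}$,*
$$
\mathbb E[\mathrm{Regret}_i]\le nGD\big(2\sqrt{2dL}+2\big)T^{3/4}.
$$
*If the losses are $\beta$-smooth and $m=k=T^{1/3}$, then*
$$
\mathbb E[\mathrm{Regret}_i]\le nD\big(2G\sqrt{2dL}+2\beta D\big)T^{2/3}.
$$
*With probability at least $1-\delta$, $\mathrm{Regret}_i$ exceeds these bounds by at most $4nGD\sqrt{2\ln(1/\delta)}$ times $T^{3/4}$ and $T^{2/3}$, respectively.*

**Remark 1.** Theorem 4 of Wang et al. (2023) has $6$ and $8\beta D$ where we have the summands $2$ and $2\beta D$. Their Theorem 5 states the bounds $\tilde{\mathcal O}(T^{3/4}\ln\frac1\delta)$ and $\tilde{\mathcal O}(T^{2/3}\ln\frac1\delta)$. Corollary 1 implies both theorems. Taking $k=1$ in our Theorem 1 also gives their Theorem 2. If, in addition, step 3 uses the exact expectation, the proof below applies with $\varepsilon=0$ and gives their Theorem 1.

## Theoretical Analysis

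The proof rests on one observation.

> A point used only in the analysis need not be playable. It may depend on the gradients of the current block, and hence on the samples just drawn.

### Proof of Theorem 1

Define the deterministic map
$$
\phi(\mathbf z)=\mathbb E_{\mathbf v\sim\mathbb B}\big[\mathcal O_{\mathcal K}(-\mathbf z+\mathbf v/\eta)\big]\in\mathcal K .
$$
Here $\mathbf v$ is only a variable of integration, unrelated to the samples of the algorithm. Let $\bar{\mathbf z}_b=\frac1n\sum_j\mathbf z_{b,j}$. Since the columns of $P$ sum to one,
$$
\bar{\mathbf z}_b-\bar{\mathbf z}_{b-1}=\frac1n\sum_j\mathbf g_{b,j}. \tag{2}
$$
Our reference point for block $b$ is $\mathbf y_b=\phi(\bar{\mathbf z}_b)$. We first bound its linearized regret.

**Lemma 1.** *On every run and for every $\mathbf x\in\mathcal K$, we have $\sum_{b,j}\langle\mathbf g_{b,j},\mathbf y_b-\mathbf x\rangle\le nD/\eta$.*

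*Proof.* Fix the run and a vector $\mathbf v\in\mathbb B$, and put $\mathbf u_b=-\bar{\mathbf z}_b+\mathbf v/\eta$. By Definition 2,
$$
\langle\mathbf u_{b-1}-\mathbf u_b,\mathcal O_{\mathcal K}(\mathbf u_b)\rangle\le\mathcal M(\mathbf u_{b-1})-\mathcal M(\mathbf u_b).
$$
Sum over $b$, and use $\mathcal M(\mathbf u_B)\ge\langle\mathbf u_B,\mathbf x\rangle$ and $\mathbf u_0=\mathbf v/\eta$:
$$
\sum_b\langle\bar{\mathbf z}_b-\bar{\mathbf z}_{b-1},\mathcal O_{\mathcal K}(\mathbf u_b)-\mathbf x\rangle\le\mathcal M(\mathbf u_0)-\langle\mathbf u_0,\mathbf x\rangle\le\frac{D-\langle\mathbf v,\mathbf x\rangle}{\eta}.
$$
Average over $\mathbf v$, which has mean zero, and apply (2). ∎

Fix a learner $i$, and let $\mathbf x^*$ be the best decision in hindsight. Convexity gives $F_{b,j}(\mathbf x^*)\ge F_{b,j}(\mathbf x_{b,j})+\langle\mathbf g_{b,j},\mathbf x^*-\mathbf x_{b,j}\rangle$. With Lemma 1, this yields, on every run,
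$$
\mathrm{Regret}_i\le\frac{nD}{\eta}+\sum_{b=1}^BW_b,\qquad
W_b=\sum_{j=1}^n\Big[F_{b,j}(\mathbf x_{b,i})-F_{b,j}(\mathbf x_{b,j})+\langle\mathbf g_{b,j},\mathbf x_{b,j}-\mathbf y_b\rangle\Big]. \tag{3}
$$

It remains to bound the conditional mean of $W_b$. For $b\ge2$, let $\mathbb E_b$ denote expectation given all samples that produced the decisions of blocks $1,\dots,b-1$. Then $\mathbb E_b[\mathbf x_{b,j}]=\phi(\mathbf z_{b-1,j})$. The next two lemmas show that these means are close to each other and to $\mathbf y_b$.

**Lemma 2.** *The map $\phi$ is $\eta dD$-Lipschitz.*

*Proof.* Let $h=\|\mathbf z-\mathbf z'\|$. Since $\|\phi\|\le D$, we may assume $\eta h<2$. The points $\phi(\mathbf z)$ and $\phi(\mathbf z')$ are the averages of $\mathcal O_{\mathcal K}$ over two balls of radius $1/\eta$ whose centers are $h$ apart. Both balls contain the ball of radius $1/\eta-h/2$ around the midpoint of the centers, and its contribution cancels in the difference. By Bernoulli's inequality, the remaining fraction of each ball is $1-(1-\eta h/2)^d\le d\eta h/2$. Hence $\|\phi(\mathbf z)-\phi(\mathbf z')\|\le2D\cdot d\eta h/2$. ∎

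**Lemma 3.** *On every run, $\|\mathbf z_{b-1,i}-\mathbf z_{b-1,j}\|+\|\mathbf z_{b-1,j}-\bar{\mathbf z}_b\|\le kGL$ for all $b,i,j$.*

*Proof.* We show by induction on $b$ that $\|\sum_lw_l\mathbf z_{b,l}\|\le AkG\|\mathbf w\|$ for all $\mathbf w\perp\mathbf 1$. This is clear for $b=0$. Since $P\mathbf w\perp\mathbf 1$, the inductive step is
$$
\Big\|\sum_lw_l\mathbf z_{b,l}\Big\|=\Big\|\sum_l(P\mathbf w)_l\,\mathbf z_{b-1,l}+\sum_lw_l\mathbf g_{b,l}\Big\|\le(\sigma A+\sqrt n)kG\|\mathbf w\|=AkG\|\mathbf w\|.
$$
Apply this at time $b-1$ to $\mathbf e_i-\mathbf e_j$ and $\mathbf e_j-\mathbf 1/n$, whose norms are at most $\sqrt2$ and $1$. By (2), $\|\bar{\mathbf z}_{b-1}-\bar{\mathbf z}_b\|\le kG$. The quantity in the lemma is therefore at most $(\sqrt2A+A+1)kG$, which is at most $LkG$ because $A\ge1$. ∎

The last lemma accounts for sampling. It is the only place where smoothness is used.

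**Lemma 4.** *Let $b\ge2$, and for any learners $j,l$ let $F=F_{b,j}$, $\mathbf x=\mathbf x_{b,l}$ and $\boldsymbol\mu=\mathbb E_b[\mathbf x]$. Then*
$$
\mathbb E_b[F(\mathbf x)]-F(\boldsymbol\mu)\le\mathbb E_b\langle\nabla F(\mathbf x),\mathbf x-\boldsymbol\mu\rangle\le k\varepsilon .
$$

*Proof.* The first inequality is convexity. Conditionally, $\mathbf x$ is an average of $m$ independent vectors of norm at most $D$, so $\mathbb E_b\|\mathbf x-\boldsymbol\mu\|^2\le D^2/m$. Cauchy–Schwarz then bounds the middle term by $kGD/\sqrt m$. For smooth losses, subtract $\mathbb E_b\langle\nabla F(\boldsymbol\mu),\mathbf x-\boldsymbol\mu\rangle=0$ and apply (1) to obtain $k\beta D^2/m$. ∎

Now fix $b\ge2$ and write $\boldsymbol\mu_j=\phi(\mathbf z_{b-1,j})$. Lemma 4 and Jensen's inequality $\mathbb E_b[F_{b,j}(\mathbf x_{b,j})]\ge F_{b,j}(\boldsymbol\mu_j)$ give
$$
\begin{aligned}
\mathbb E_b\big[F_{b,j}(\mathbf x_{b,i})-F_{b,j}(\mathbf x_{b,j})\big]&\le k\varepsilon+kG\|\boldsymbol\mu_i-\boldsymbol\mu_j\|,\\
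\mathbb E_b\langle\mathbf g_{b,j},\mathbf x_{b,j}-\mathbf y_b\rangle&\le k\varepsilon+kG\,\mathbb E_b\|\boldsymbol\mu_j-\mathbf y_b\|.
\end{aligned}
$$
By Lemmas 2 and 3, $\|\boldsymbol\mu_i-\boldsymbol\mu_j\|+\|\boldsymbol\mu_j-\mathbf y_b\|\le\eta dDkGL$. This holds on every run, so the dependence of $\mathbf y_b$ on the current samples does no harm. Summing over $j$,
$$
\mathbb E_b[W_b]\le n\big(\eta dDk^2G^2L+2k\varepsilon\big)\qquad(b\ge2). \tag{4}
$$

Each $W_b$ consists of at most $2n-1$ nonzero differences and inner products, each of absolute value at most $2kGD$. Thus $|W_b|\le(4n-2)kGD$. This also covers the arbitrary first block:
$$
W_1\le(4n-2)kGD\le2nkGD\sqrt{dL}\le\frac{nD}{\eta}+n\eta dDk^2G^2L. \tag{5}
$$
The second inequality is clear for $n=1$ and follows from $L>4$ for $n\ge2$. The third is the AM–GM inequality.

Substituting (4) and (5) into (3) and using $Bk=T$, we obtain
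$$
\mathrm{Regret}_i\le R+\sum_{b=2}^B\big(W_b-\mathbb E_b[W_b]\big). \tag{6}
$$
The sum in (6) has mean zero, which proves the bound in expectation.

Finally, we use the Azuma–Hoeffding inequality (Cesa-Bianchi and Lugosi 2006, Lemma A.7) in the following form. For an adapted sequence of at most $B$ random variables with values in $[-c,c]$, with probability at least $1-\delta$, their sum exceeds the sum of their conditional means by at most $c\sqrt{2B\ln(1/\delta)}$. Applying this to (6) with $c=4nkGD$ proves the high-probability bound. ∎

### Two Points of Interpretation

The following remarks concern the reading of the original statement and are not used above.

**Remark 2.** Step 3 of Algorithm 1 uses the newly updated vector $\mathbf z_{b,j}$, as in the blocking reduction of Wang et al. (2023). Read literally, their pseudocode uses the previous vector $\mathbf z_{b-1,j}$. Theorem 1 holds for that version too. In that case $\boldsymbol\mu_j=\phi(\mathbf z_{b-2,j})$, and (4) needs Lemma 3 with $b-2$ in place of $b-1$, but only on average over $j$. The first distance vanishes for $j=i$, so the same proof bounds this average by $kGL'$, where $L'=\sqrt2(1-1/n)A+A+2$. By AM–GM and $A^2\ge n$,
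$$
L-L'=(2-\sqrt2)A+\frac{\sqrt2A}{n}-\frac32\ge2\sqrt{2\sqrt2-2}-\frac32>0 .
$$

**Remark 3.** Wang et al. (2023) call $\sigma_2(P)$ the second largest eigenvalue. This must be understood in absolute value, since otherwise the theorem fails. To see this, let $n=2$, let $P$ exchange the two learners, and let $\mathcal K=[-1,1]$. In block $b$, take $f_{t,j}(x)=x$ if $b+j$ is even and $f_{t,j}(x)=-x/2$ otherwise. Then $z_{b,j}$ equals $bk$ or $-bk/2$ according to the same parity. After $\mathcal O(\sqrt B)$ blocks each learner alternates between $-1$ and $1$, while the global loss is always $x/2$. The regret is linear, although the signed second eigenvalue $-1$ would give a finite $L$.

## Conclusion and Future Work

The guarantees of D-OSPA all follow from inequality (6), which bounds the regret by a deterministic quantity plus a martingale with bounded increments. Its proof needs a telescoping sum, the overlap of two balls, the contraction of $P$ and the variance of an average. The network enters only through (2) and Lemma 3. A natural next step is to establish these two facts for faster communication schemes, and to see whether the improved bound of Wan et al. (2026) follows in the same way.
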